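# FORWARD-BACKWARD SPLITTING WITH NONSUMMABLE ERRORS IN FRAME-BASED INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal algorithm of Chaux, Combettes, Pesquet, and Wajs for convex frame-based inverse problems converges weakly when a solution exists and the errors are summable in norm. For nonsummable step sizes in a standard range and relaxations bounded away from zero, weak convergence is established here for all square-summable errors that satisfy a cancellation condition. This condition holds for summable errors, and it involves neither the iterates nor the objective function. When, in addition, the relaxations do not exceed 1 and the step sizes grow by at most a fixed factor between iterations $n$ and $2n$, we determine exactly which bounds on the Haar energies of the errors guarantee convergence on every solvable problem. Oscillating errors and noise with long-range dependence are treated as examples. The proof rests on a quadratic variation estimate for the iterates, and the result does not extend to monotone inclusions.

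## 1 Introduction

Iterative methods for inverse problems are rarely implemented exactly, and it is important to know which errors they can absorb. Let $(e_k)_{k\in\mathbb K}$ be a frame in a real Hilbert space $\mathcal H$. This means that the operator $F\colon\mathcal H\to\ell^2(\mathbb K)\colon x\mapsto(\langle x\mid e_k\rangle)_{k\in\mathbb K}$ satisfies

$$(\forall x\in\mathcal H)\quad\mu\|x\|^2\le\|Fx\|^2\le\nu\|x\|^2\tag{1.1}$$

for some $\mu$ and $\nu$ in $]0,+\infty[$. In [3], Chaux, Combettes, Pesquet, and Wajs estimate the frame coefficients of a signal by minimizing the sum of a separable convex penalty $f_1$ and a convex function $f_2$ with a $\beta$-Lipschitz continuous gradient. They use the iteration

$$\mathsf x_{n+1}=\mathsf x_n+\lambda_n\Big(\operatorname{prox}_{\gamma_nf_1}\big(\mathsf x_n-\gamma_n(\nabla f_2(\mathsf x_n)+Fb_n)\big)+\mathsf a_n-\mathsf x_n\Big),\tag{1.2}$$

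in which $\mathsf a_n$ and $b_n$ are errors. Their main result [3, Theorem 6.4] asserts weak convergence to a solution provided that one exists, $0<\inf\lambda_n\le\sup\lambda_n\le1$, $0<\inf\gamma_n\le\sup\gamma_n<2/\beta$, and

$$\sum_{n\in\mathbb N}\|\mathsf a_n\|<+\infty\quad\text{and}\quad\sum_{n\in\mathbb N}\|b_n\|<+\infty.\tag{1.3}$$

Summability conditions of this kind come from monotone operator theory [4, 6, 12]. Later work has widened the range of the parameters [7, 8] and has departed from (1.3) in several ways. Stochastic analyses rely on conditionally unbiased estimates, summable conditional biases, or a Markov structure [1, 5, 13]. Deterministic results for persistent errors yield approximate solutions [10, 11]. The closest result to ours is [1, Theorem 2], which treats nonsummable deterministic errors in finite dimension. It assumes, however, the convergence of a series that pairs the errors with the unknown orbit.

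Our aim is to replace (1.3) by a weaker condition that can be checked on the errors alone. Such a condition must exploit cancellations, since nonsummable errors pointing in a fixed direction cause divergence even when $f_1=f_2=0$. We show that, in a minimization problem, the iterates have a finite quadratic variation along suitable time windows. Square-summable errors therefore need only be tested against bounded sequences with this property, whereas (1.3) amounts to testing them against all bounded sequences (Theorem 5.3).

This leads to an exact criterion. Cut the errors into the blocks $2^j\le n<2^{j+1}$ and expand each block in the Haar basis. Let $\omega_{j,0}$ bound the norm of the sum of the $j$th block, and let $\omega_{j,l}$ bound its energy at scale $2^l$ (Section 2.2). Under the parameter restrictions stated in the abstract, these bounds guarantee weak convergence on every solvable problem if and only if

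$$\sum_{j\in\mathbb N}\omega_{j,0}<+\infty\quad\text{and}\quad\sum_{j\in\mathbb N}\Big(\sum_{l=1}^j\omega_{j,l}\Big)^2<+\infty\tag{1.4}$$

(Theorem 5.5). Two earlier ideas lie behind (1.4). The first is the dyadic decomposition used in the Rademacher–Menshov theorem on orthogonal series [9]. The second is the pairing of data in the Besov space $B^{-1/2}_{2,1}$ with solutions in $B^{1/2}_{2,\infty}$, which Savaré used for parabolic variational inequalities [14]. The second sum in (1.4) is built from discrete analogues of the first of these Besov norms.

The problem and the Haar energies are introduced in Section 2. Section 3 contains the quadratic variation estimate and an abstract convergence theorem. Explicit classes of errors are studied in Section 4. The main results are proved in Section 5 and illustrated in Section 6.

## 2 Problem formulation

### 2.1 Notation, assumptions, and problem statement

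The space $\mathcal H$ is separable, $\mathbb K$ is either finite or equal to $\mathbb N=\{0,1,\dots\}$, and $F$ satisfies (1.1). Given a real Hilbert space $\mathcal X$, we write $\Gamma_0(\mathcal X)$ for the set of proper lower semicontinuous convex functions on $\mathcal X$. The proximity operator of $\varphi\in\Gamma_0(\mathcal X)$ maps $\mathsf x$ to the minimizer of $\varphi+\|\cdot-\mathsf x\|^2/2$, so that

$$\mathsf p=\operatorname{prox}_\varphi\mathsf x\quad\Leftrightarrow\quad\mathsf x-\mathsf p\in\partial\varphi(\mathsf p).\tag{2.1}$$

An interval whose endpoints are iteration indices is understood as a set of integers. A sequence is called summable if the series of its norms converges.

**Problem 2.1** Let $(\phi_k)_{k\in\mathbb K}$ be functions in $\Gamma_0(\mathbb R)$. If $\mathbb K=\mathbb N$, suppose that there exist a cofinite set $\mathbb L\subset\mathbb K$ and $(\zeta_k)_{k\in\mathbb L}\in\ell^2(\mathbb L)$ such that $(\forall k\in\mathbb L)$ $\phi_k\ge0$ and $\sum_{k\in\mathbb L}\phi_k(\zeta_k)<+\infty$. Let $\Psi\colon\mathcal H\to\mathbb R$ be convex with a Lipschitz continuous gradient, and let $\beta\in\,]0,+\infty[$ be a Lipschitz constant of $F\circ\nabla\Psi\circ F^*$. The task is to

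$$\underset{\mathsf x=(\xi_k)_{k\in\mathbb K}\in\ell^2(\mathbb K)}{\text{minimize}}\ \ \sum_{k\in\mathbb K}\phi_k(\xi_k)+\Psi(F^*\mathsf x).\tag{2.2}$$

**Remark 2.2** This is [3, Problem 2.1]. The additional requirement made there, that $(\operatorname{prox}_{\phi_k}\zeta_k)_{k\in\mathbb L}$ be square-summable, is automatic. Indeed, $|\operatorname{prox}_{\gamma\phi_k}\zeta_k-\zeta_k|^2\le2\gamma\phi_k(\zeta_k)$ for every $k\in\mathbb L$ and $\gamma>0$. Hence [3, Proposition 3.6] shows that $f_1\colon\mathsf x\mapsto\sum_k\phi_k(\xi_k)$ belongs to $\Gamma_0(\ell^2(\mathbb K))$ and that $\operatorname{prox}_{\gamma f_1}\mathsf x=(\operatorname{prox}_{\gamma\phi_k}\xi_k)_{k\in\mathbb K}$.

### 2.2 Haar energies of a sequence

For $j\in\mathbb N$, set $J_j=[2^j,2^{j+1}[$. For $1\le l\le j$, let $\mathcal D_{j,l}$ be the partition of $J_j$ into $2^{j-l}$ intervals of length $2^l$. The Haar function $\chi_I$ of $I\in\mathcal D_{j,l}$ equals $-1$ on the left half of $I$, $1$ on its right half, and $0$ elsewhere. Given a sequence $\mathsf d=(\mathsf d_n)_{n\in\mathbb N}$ in a real Hilbert space, we write

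$$\mathsf d(I)=\sum_{n\in I}\mathsf d_n\quad\text{and}\quad\widehat{\mathsf d}_I=\sum_{n\in I}\chi_I(n)\mathsf d_n.$$

**Definition 2.3** A *profile* is an array $(\omega_{j,l})_{0\le l\le j}$ of nonnegative reals. The *Haar energies* of $\mathsf d$ form the profile

$$\rho_{j,0}(\mathsf d)=\|\mathsf d(J_j)\|,\qquad\rho_{j,l}(\mathsf d)=\Big(\sum_{I\in\mathcal D_{j,l}}\|\widehat{\mathsf d}_I\|^2\Big)^{1/2}\quad(1\le l\le j).\tag{2.3}$$

Together with the constant function, the Haar functions supported in $J_j$ form an orthogonal basis of $\mathbb R^{J_j}$. Thus, for all sequences $\mathsf d$ and $\mathsf v$,

$$\sum_{n\in J_j}\langle\mathsf d_n\mid\mathsf v_n\rangle=2^{-j}\langle\mathsf d(J_j)\mid\mathsf v(J_j)\rangle+\sum_{l=1}^j\sum_{I\in\mathcal D_{j,l}}2^{-l}\langle\widehat{\mathsf d}_I\mid\widehat{\mathsf v}_I\rangle.\tag{2.4}$$

## 3 Basic tool: windowed quadratic variation

We now work in an arbitrary real Hilbert space $\mathcal X$, and we fix a sequence $(\gamma_n)_{n\in\mathbb N}$ in $]0,+\infty[$.

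### 3.1 Background

**Lemma 3.1** [2, Theorem 18.15] *Let $\varphi\colon\mathcal X\to\mathbb R$ be convex with a $\beta$-Lipschitz continuous gradient, and let $\mathsf x$ and $\mathsf y$ be in $\mathcal X$. Then:*

(i) $\|\nabla\varphi(\mathsf x)-\nabla\varphi(\mathsf y)\|^2/(2\beta)\le\varphi(\mathsf y)-\varphi(\mathsf x)-\langle\mathsf y-\mathsf x\mid\nabla\varphi(\mathsf x)\rangle\le\beta\|\mathsf x-\mathsf y\|^2/2$.

(ii) $\langle\mathsf x-\mathsf y\mid\nabla\varphi(\mathsf x)-\nabla\varphi(\mathsf y)\rangle\ge\|\nabla\varphi(\mathsf x)-\nabla\varphi(\mathsf y)\|^2/\beta$.

**Lemma 3.2** [2, Lemma 2.47] *Let $\varnothing\ne Z\subset\mathcal X$. Suppose that $(\|\mathsf x_n-\mathsf z\|)_{n\in\mathbb N}$ converges for every $\mathsf z\in Z$ and that every weak sequential cluster point of $(\mathsf x_n)_{n\in\mathbb N}$ lies in $Z$. Then $(\mathsf x_n)_{n\in\mathbb N}$ converges weakly to a point in $Z$.*

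### 3.2 Admissible errors

**Definition 3.3** Let $\kappa\in\,]0,+\infty[$. A *$\kappa$-window* is a triple $(q,m,n)$ of integers such that $0\le q<m<n$ and

$$\sum_{i=m}^{n-1}\gamma_i\le\kappa\sum_{i=q}^{m-1}\gamma_i.\tag{3.1}$$

A family of windows is *disjoint* if the intervals $[q,n[$ are pairwise disjoint. For a sequence $\mathsf v$ in $\mathcal X$, set

$$V_\kappa(\mathsf v)=\sup\Big(\sum_i\|\mathsf v_{n_i}-\mathsf v_{m_i}\|^2\Big)^{1/2}\quad\text{and}\quad\|\mathsf v\|_\kappa=\sup_{n\in\mathbb N}\|\mathsf v_n\|+V_\kappa(\mathsf v),\tag{3.2}$$

where the first supremum runs over the finite disjoint families $(q_i,m_i,n_i)_i$ of $\kappa$-windows. A sequence $\mathsf d$ in $\mathcal X$ is *admissible* if, for some $\kappa$, the series $\sum_n\langle\mathsf d_n\mid\mathsf v_n\rangle$ converges whenever $\|\mathsf v\|_\kappa<+\infty$.

Thus an increment is counted in (3.2) only if it is preceded by a waiting period $[q,m[$ that is long enough. Summable sequences are admissible. Since $V_\kappa$ is nondecreasing in $\kappa$, the admissible sequences form a vector space.

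**Lemma 3.4** *Let $\mathsf v$ be a sequence in $\mathcal X$, let $(P_i)_i$ be finitely many disjoint bounded intervals of $\mathbb N$, and let $(\mathsf y_i)_i$ be points in $\mathcal X$. Set $\mathsf u_n=\mathsf v_n-\mathsf y_i$ if $n\in P_i$, and $\mathsf u_n=0$ if $n$ lies in no $P_i$. Suppose that $(\forall i)(\forall n\in P_i)$ $\|\mathsf u_n\|\le R_i$, and set $R=(\sum_iR_i^2)^{1/2}$. Then $\|\mathsf u\|_\kappa\le V_\kappa(\mathsf v)+3R$.*

*Proof.* Clearly $\sup_n\|\mathsf u_n\|\le R$. Consider a finite disjoint family of windows $(q,m,n)$. Those for which $m$ and $n$ lie in the same $P_i$ contribute at most $V_\kappa(\mathsf v)^2$ to $\sum\|\mathsf u_n-\mathsf u_m\|^2$.

For the others, we use $\|\mathsf u_n-\mathsf u_m\|^2\le2\|\mathsf u_m\|^2+2\|\mathsf u_n\|^2$. If $m\in P_i$ and $n\notin P_i$, then $\max P_i\in[m,n[$. If $n\in P_i$ and $m\notin P_i$, then $\min P_i-1\in[m,n[$. By disjointness, each of these cases occurs at most once for each $i$, so these windows contribute at most $4R^2$. Hence $V_\kappa(\mathsf u)\le V_\kappa(\mathsf v)+2R$. ☐

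**Lemma 3.5** *Let $\mathsf d$ be admissible with constant $\kappa$. Then:*

(i) *There exists $M\in[0,+\infty[$ such that $|\sum_n\langle\mathsf d_n\mid\mathsf u_n\rangle|\le M\|\mathsf u\|_\kappa$ for every finitely supported sequence $\mathsf u$.*

(ii) *The series $\sum_n\mathsf d_n$ converges strongly.*

*Proof.* (i): The norm $\|\cdot\|_\kappa$ dominates the supremum norm and is lower semicontinuous with respect to termwise convergence. The sequences on which it is finite therefore form a Banach space. By Lemma 3.4, this space contains the finitely supported sequences. The functionals $\mathsf v\mapsto\sum_{n<N}\langle\mathsf d_n\mid\mathsf v_n\rangle$ are continuous and pointwise bounded on it, and the uniform boundedness principle gives the claim.

(ii): Otherwise, there exist $\eta>0$ and infinitely many disjoint bounded intervals $(P_i)_{i\ge1}$ such that $\|\mathsf d(P_i)\|\ge\eta$. Fix $N\ge1$. Let $\mathsf u$ equal $\mathsf d(P_i)/\|\mathsf d(P_i)\|$ on $P_i$ for $i\le N$, and $0$ elsewhere. Then (i) and Lemma 3.4 with $\mathsf v=0$ yield $N\eta\le3M\sqrt N$, which fails for large $N$. ☐

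### 3.3 Forward-backward splitting

**Theorem 3.6** *Let $f_1\in\Gamma_0(\mathcal X)$, let $f_2\colon\mathcal X\to\mathbb R$ be convex with a $\beta$-Lipschitz continuous gradient, where $\beta>0$, and set $f=f_1+f_2$. Suppose that $Z=\operatorname{Argmin}f\ne\varnothing$ and that*

$$\inf_{n\in\mathbb N}\lambda_n>0,\qquad\sup_{n\in\mathbb N}\Big(\lambda_n+\frac{\beta\gamma_n}2\Big)<2,\qquad\sum_{n\in\mathbb N}\gamma_n=+\infty.\tag{3.3}$$

*Let $(\mathsf a_n)_{n\in\mathbb N}$ and $(\mathsf b_n)_{n\in\mathbb N}$ be sequences in $\mathcal X$ such that $\sum_n(\|\mathsf a_n\|^2+\gamma_n^2\|\mathsf b_n\|^2)<+\infty$ and $\mathsf d=(\lambda_n(\mathsf a_n-\gamma_n\mathsf b_n))_{n\in\mathbb N}$ is admissible with constant $\kappa$. Take $\mathsf x_0\in\mathcal X$ and iterate*

$$\mathsf p_n=\operatorname{prox}_{\gamma_nf_1}\big(\mathsf x_n-\gamma_n(\nabla f_2(\mathsf x_n)+\mathsf b_n)\big),\qquad\mathsf x_{n+1}=\mathsf x_n+\lambda_n(\mathsf p_n+\mathsf a_n-\mathsf x_n).\tag{3.4}$$

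*Then:*

(i) $\|(\mathsf x_n)_{n\in\mathbb N}\|_\kappa<+\infty$, $\sum_n\|\mathsf x_n-\mathsf p_n\|^2<+\infty$, *and* $\sum_n\gamma_n(f(\mathsf p_n)-\min f)<+\infty$.

(ii) *$(\mathsf x_n)_{n\in\mathbb N}$ converges weakly to a point $\mathsf x\in Z$.*

(iii) *$\nabla f_2(\mathsf x_n)\to\nabla f_2(\mathsf x)$ strongly.*

*Proof.* Set $\underline\lambda=\inf_n\lambda_n$ and choose $\delta\in\,]0,1[$ such that $(\forall n\in\mathbb N)$ $\lambda_n+\beta\gamma_n/2\le2-4\delta$. Define

$$\mathsf w_n=\mathsf x_n-\mathsf p_n,\qquad\mathsf g_n=\frac{\mathsf w_n}{\gamma_n}-\mathsf b_n,\qquad\Delta_n=f(\mathsf p_n)-\min f,$$

$$\varepsilon_n=\frac{\lambda_n}\delta\|\gamma_n\mathsf b_n-\lambda_n\mathsf a_n\|^2+\lambda_n^2\|\mathsf a_n\|^2.$$

Then $\Delta_n\in[0,+\infty[$ and $\varepsilon=\sum_n\varepsilon_n<+\infty$. Let $M$ be as in Lemma 3.5(i).

*Step 1: two inequalities.* We have $\mathsf x_{n+1}-\mathsf x_n=\mathsf d_n-\lambda_n\gamma_n\mathsf g_n=\lambda_n(\mathsf a_n-\mathsf w_n)$. Hence, for every $\mathsf y\in\mathcal X$,

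$$\begin{aligned}\|\mathsf x_{n+1}-\mathsf y\|^2&=\|\mathsf x_n-\mathsf y\|^2+2\langle\mathsf d_n\mid\mathsf x_n-\mathsf y\rangle-2\lambda_n\gamma_n\langle\mathsf g_n\mid\mathsf p_n-\mathsf y\rangle\\&\quad-\lambda_n(2-\lambda_n)\|\mathsf w_n\|^2+2\lambda_n\langle\gamma_n\mathsf b_n-\lambda_n\mathsf a_n\mid\mathsf w_n\rangle+\lambda_n^2\|\mathsf a_n\|^2\\&\le\|\mathsf x_n-\mathsf y\|^2+2\langle\mathsf d_n\mid\mathsf x_n-\mathsf y\rangle-2\lambda_n\gamma_n\langle\mathsf g_n\mid\mathsf p_n-\mathsf y\rangle\\&\quad-\lambda_n(2-\lambda_n-\delta)\|\mathsf w_n\|^2+\varepsilon_n.\end{aligned}\tag{3.5}$$

By (2.1), $\mathsf g_n-\nabla f_2(\mathsf x_n)\in\partial f_1(\mathsf p_n)$. By convexity and Lemma 3.1(i),

$$f_2(\mathsf y)\ge f_2(\mathsf p_n)+\langle\nabla f_2(\mathsf x_n)\mid\mathsf y-\mathsf p_n\rangle-\frac\beta2\|\mathsf w_n\|^2.$$

Adding the subgradient inequality for $f_1$ gives

$$(\forall\mathsf y\in\operatorname{dom}f)\quad\langle\mathsf g_n\mid\mathsf p_n-\mathsf y\rangle\ge f(\mathsf p_n)-f(\mathsf y)-\frac\beta2\|\mathsf w_n\|^2.\tag{3.6}$$

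Now let $\mathsf z\in Z$, so that $-\nabla f_2(\mathsf z)\in\partial f_1(\mathsf z)$, and set $\mathsf t_n=\nabla f_2(\mathsf x_n)-\nabla f_2(\mathsf z)$. The monotonicity of $\partial f_1$ and Lemma 3.1(ii) give

$$\langle\mathsf g_n\mid\mathsf p_n-\mathsf z\rangle\ge\langle\mathsf t_n\mid\mathsf p_n-\mathsf z\rangle\ge\frac{\|\mathsf t_n\|^2}\beta-\|\mathsf t_n\|\,\|\mathsf w_n\|\ge-\frac\beta4\|\mathsf w_n\|^2.\tag{3.7}$$

Combining (3.6) and (3.7) with weights $\delta$ and $1-\delta$, we get $\langle\mathsf g_n\mid\mathsf p_n-\mathsf z\rangle\ge\delta\Delta_n-(1+\delta)\beta\|\mathsf w_n\|^2/4$. Since $2-\lambda_n-\delta-(1+\delta)\beta\gamma_n/2\ge\delta$, it follows from (3.5) that

$$\|\mathsf x_{n+1}-\mathsf z\|^2\le\|\mathsf x_n-\mathsf z\|^2+2\langle\mathsf d_n\mid\mathsf x_n-\mathsf z\rangle-\delta\underline\lambda\big(\gamma_n\Delta_n+\|\mathsf w_n\|^2\big)+\varepsilon_n.\tag{3.8}$$

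Moreover, $\lambda_n(\beta\gamma_n-2+\lambda_n+\delta)\le\lambda_n(2-\lambda_n)\le1$. Therefore (3.5) and (3.6) with $\mathsf y=\mathsf p_s$ yield, for all $n$ and $s$ in $\mathbb N$,

$$\|\mathsf x_{n+1}-\mathsf p_s\|^2\le\|\mathsf x_n-\mathsf p_s\|^2+2\langle\mathsf d_n\mid\mathsf x_n-\mathsf p_s\rangle+2\lambda_n\gamma_n(\Delta_s-\Delta_n)+\|\mathsf w_n\|^2+\varepsilon_n.\tag{3.9}$$

*Step 2: the variation estimate.* Fix $N\ge1$ and set

$$Q_N=\sum_{n<N}\big(\gamma_n\Delta_n+\|\mathsf w_n\|^2\big),\qquad\mathsf x^N=(\mathsf x_{\min\{n,N\}})_{n\in\mathbb N},\qquad W_N=V_\kappa(\mathsf x^N).$$

In computing $W_N$, a window with $m\ge N$ can be discarded, and one with $m<N<n$ can be replaced by $(q,m,N)$. Thus only the finitely many disjoint families with all $n_i\le N$ matter, and $W_N<+\infty$.

Let $(q_i,m_i,n_i)_i$ be such a family. For each $i$, choose $s_i\in[q_i,m_i[$ at which $\Delta$ is smallest. Then choose $r_i\in[s_i,n_i]$ at which $r\mapsto\|\mathsf x_r-\mathsf p_{s_i}\|$ is largest. Denote this maximum by $R_i$, and set $P_i=[s_i,r_i[$ and $R=(\sum_iR_i^2)^{1/2}$.

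We have $\Delta_{s_i}\le\Delta_n$ for $n\in[q_i,m_i[$. Hence $\lambda_n<2$ and (3.1) imply that

$$\sum_{n\in P_i}\lambda_n\gamma_n(\Delta_{s_i}-\Delta_n)\le2\Delta_{s_i}\sum_{n=m_i}^{n_i-1}\gamma_n\le2\kappa\sum_{n=q_i}^{m_i-1}\gamma_n\Delta_n.\tag{3.10}$$

Summing (3.9) with $s=s_i$ over $n\in P_i$, we obtain

$$R_i^2\le\|\mathsf w_{s_i}\|^2+2\sum_{n\in P_i}\langle\mathsf d_n\mid\mathsf x_n-\mathsf p_{s_i}\rangle+4\kappa\sum_{n=q_i}^{m_i-1}\gamma_n\Delta_n+\sum_{n\in P_i}\big(\|\mathsf w_n\|^2+\varepsilon_n\big).$$

We now sum over $i$. The intervals $[q_i,n_i[$ are disjoint and contained in $[0,N[$. The error terms are bounded by Lemma 3.5(i) together with Lemma 3.4, applied to $\mathsf v=\mathsf x^N$ and $\mathsf y_i=\mathsf p_{s_i}$. This gives

$$R^2\le(4\kappa+2)Q_N+\varepsilon+2M(W_N+3R).$$

Since $6MR\le R^2/2+18M^2$, we deduce that $R^2\le4(2\kappa+1)Q_N+2\varepsilon+36M^2+4MW_N$. On the other hand, $\|\mathsf x_{n_i}-\mathsf x_{m_i}\|\le2R_i$. Taking the supremum over the families yields

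$$W_N^2\le16(2\kappa+1)Q_N+8\varepsilon+144M^2+16MW_N.$$

Finally, $16MW_N\le W_N^2/2+128M^2$, and therefore

$$W_N^2\le32(2\kappa+1)Q_N+16\varepsilon+544M^2.\tag{3.11}$$

*Step 3: proof of* (i). Fix $\mathsf z\in Z$ and set $S_N=\max_{n\le N}\|\mathsf x_n-\mathsf z\|$ and $Q_0=0$. Let $r\le N$. We sum (3.8) over $[0,r[$ and apply Lemmas 3.4 and 3.5(i) to this single interval, which gives

$$\|\mathsf x_r-\mathsf z\|^2+\delta\underline\lambda Q_r\le\|\mathsf x_0-\mathsf z\|^2+\varepsilon+2M(W_N+3S_N).$$

Use this inequality at $r=N$ and at an index where $S_N$ is attained. In view of (3.11), there is a constant $C$, independent of $N$, such that

$$S_N^2+\delta\underline\lambda Q_N\le C\big(1+\sqrt{Q_N}+S_N\big).$$

Hence $(S_N)_N$ and $(Q_N)_N$ are bounded, and so is $(W_N)_N$ by (3.11). Since $V_\kappa((\mathsf x_n)_{n\in\mathbb N})=\sup_NW_N$, this proves (i).

*Step 4: proof of* (ii). By (i) and admissibility, the series $\sum_n\langle\mathsf d_n\mid\mathsf x_n\rangle$ converges. By Lemma 3.5(ii), so does $\sum_n\mathsf d_n$. For every $\mathsf z\in Z$, the sequence

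$$\Big(\|\mathsf x_n-\mathsf z\|^2-\sum_{i<n}\big(2\langle\mathsf d_i\mid\mathsf x_i-\mathsf z\rangle+\varepsilon_i\big)\Big)_{n\in\mathbb N}$$

is thus bounded below, and it is nonincreasing by (3.8). Consequently $(\|\mathsf x_n-\mathsf z\|)_{n\in\mathbb N}$ converges.

Next, fix $\eta>0$. Since $\sum_n\gamma_n\Delta_n<+\infty$ and $\sum_n\gamma_n=+\infty$, infinitely many indices $s$ satisfy $\Delta_s\le\eta$. For large $n$, let $s(n)$ be the last such index in $[0,n]$. Then $s(n)\to+\infty$, and $\Delta_{s(n)}\le\Delta_i$ for $i\in[s(n),n[$. Summing (3.9) over this interval gives

$$\|\mathsf x_n-\mathsf p_{s(n)}\|^2\le\|\mathsf w_{s(n)}\|^2+2\sum_{i=s(n)}^{n-1}\langle\mathsf d_i\mid\mathsf x_i-\mathsf p_{s(n)}\rangle+\sum_{i\ge s(n)}\big(\|\mathsf w_i\|^2+\varepsilon_i\big).$$

The sequence $(\mathsf p_n)_{n\in\mathbb N}$ is bounded by (i). The Cauchy criterion for the two series above therefore shows that

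$$\mathsf x_n-\mathsf p_{s(n)}\to0,\quad\text{where}\quad f(\mathsf p_{s(n)})\le\min f+\eta.\tag{3.12}$$

Since $f$ is weakly lower semicontinuous and $\eta$ is arbitrary, every weak sequential cluster point of $(\mathsf x_n)_{n\in\mathbb N}$ lies in $Z$. We conclude by Lemma 3.2.

*Step 5: proof of* (iii). Since $-\nabla f_2(\mathsf x)\in\partial f_1(\mathsf x)$, Lemma 3.1(i) gives $\|\nabla f_2(\mathsf y)-\nabla f_2(\mathsf x)\|^2\le2\beta(f(\mathsf y)-\min f)$ for every $\mathsf y\in\mathcal X$. Thus (3.12) implies that $\limsup\|\nabla f_2(\mathsf x_n)-\nabla f_2(\mathsf x)\|\le\sqrt{2\beta\eta}$ for every $\eta>0$. ☐

## 4 Admissible errors associated with Haar energies

In this section we assume that there exists $\kappa\in\,]0,+\infty[$ such that

$$(\forall n\in\mathbb N)(\forall m\in[n,2n])\quad\gamma_m\le\kappa\gamma_n.\tag{4.1}$$

This holds if the step sizes are bounded above and away from zero, as in [3]. It also holds if they are nonincreasing.

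**Proposition 4.1** *Suppose that (4.1) holds and that the Haar energies of a sequence $\mathsf d$ in $\mathcal X$ satisfy (1.4). Then $\mathsf d$ is square-summable and admissible.*

*Proof.* Write $\rho_{j,l}=\rho_{j,l}(\mathsf d)$ and $\varrho_j=\sum_{l=1}^j\rho_{j,l}$. Taking $\mathsf v=\mathsf d$ in (2.4) gives $\sum_{n\in J_j}\|\mathsf d_n\|^2\le\rho_{j,0}^2+\varrho_j^2$. Hence $\mathsf d$ is square-summable.

Now suppose that $\|\mathsf v\|_\kappa<+\infty$. Set $\Theta_0(\mathsf v)=0$ and, for $j\ge1$,

$$\Theta_j(\mathsf v)=\max_{1\le l\le j}\Big(\sum_{I\in\mathcal D_{j,l}}\|2^{-l}\widehat{\mathsf v}_I\|^2\Big)^{1/2}.$$

For each $j\ge1$, fix a level $l$ at which the maximum is attained, and set $h=2^{l-1}$. For $I\in\mathcal D_{j,l}$, the vector $\widehat{\mathsf v}_I$ is the sum of the $h$ increments $\mathsf v_{m+h}-\mathsf v_m$, where $m$ runs over the left half of $I$. So there is an index $m_I$ in this half such that

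$$\|2^{-l}\widehat{\mathsf v}_I\|\le\tfrac12\|\mathsf v_{m_I+h}-\mathsf v_{m_I}\|.$$

We have $m_I-h\ge2^{j-1}\ge h$, and (4.1) gives $\gamma_{i+h}\le\kappa\gamma_i$ for $i\ge h$. Hence $(m_I-h,m_I,m_I+h)$ is a $\kappa$-window. The interval $[m_I-h,m_I+h[$ lies in $J_{j-1}\cup J_j$. It also lies in the union of $I$ and the preceding interval of the same length. Sorting these windows by the parity of $j$ and the parity of the position of $I$ in $J_j$, we obtain four disjoint families. Therefore

$$\sum_{j\in\mathbb N}\Theta_j(\mathsf v)^2\le V_\kappa(\mathsf v)^2.\tag{4.2}$$

By (2.4), the Cauchy–Schwarz inequality, and (4.2),

$$\Big|\sum_{n\in J_j}\langle\mathsf d_n\mid\mathsf v_n\rangle\Big|\le\rho_{j,0}\sup_{n\in\mathbb N}\|\mathsf v_n\|+\varrho_j\Theta_j(\mathsf v)\le(\rho_{j,0}+\varrho_j)\|\mathsf v\|_\kappa.\tag{4.3}$$

The middle term is summable in $j$ by (1.4) and (4.2).

It remains to control incomplete blocks. For $N\in J_j$, let $\mathsf u$ equal $\mathsf v$ on $[2^j,N]$ and $0$ elsewhere. Lemma 3.4 gives $\|\mathsf u\|_\kappa\le3\|\mathsf v\|_\kappa$. Applying (4.3) to $\mathsf u$, we get

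$$\Big|\sum_{n=2^j}^N\langle\mathsf d_n\mid\mathsf v_n\rangle\Big|\le3(\rho_{j,0}+\varrho_j)\|\mathsf v\|_\kappa,$$

and the right-hand side tends to $0$ as $j\to+\infty$. Thus $\sum_n\langle\mathsf d_n\mid\mathsf v_n\rangle$ converges. ☐

In the remainder of this section, $\mathsf d$ is a sequence of random vectors in a separable Hilbert space. Deterministic sequences are a special case.

**Lemma 4.2** *Suppose that a profile $(\omega_{j,l})$ satisfies (1.4) and that $\mathsf E\,\rho_{j,l}(\mathsf d)^2\le\omega_{j,l}^2$ for all $0\le l\le j$. Then the Haar energies of $\mathsf d$ satisfy (1.4) almost surely.*

*Proof.* We have $\mathsf E\,\rho_{j,0}(\mathsf d)\le\omega_{j,0}$. By Minkowski's inequality, $\mathsf E\big(\sum_{l=1}^j\rho_{j,l}(\mathsf d)\big)^2\le\big(\sum_{l=1}^j\omega_{j,l}\big)^2$. Both series in (1.4) therefore have finite expectation. ☐

**Example 4.3 (power-law cancellation)** Let $\theta\in[0,1]$, $\alpha>\max\{\theta,1/2\}$, and $C>0$. Suppose that, for every $j\in\mathbb N$ and every interval $I\subset J_j$,

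$$\mathsf E\|\mathsf d(I)\|^2\le C^2|I|^{2\theta}2^{-2\alpha j}.\tag{4.4}$$

Then the Haar energies of $\mathsf d$ satisfy (1.4) almost surely. For instance, the alternating sequence $\mathsf d_n=(-1)^n(n+1)^{-\alpha}\mathsf y$ satisfies (4.4) with $\theta=0$. If $1/2<\alpha\le1$ and $\mathsf y\ne0$, it is not summable.

*Proof.* Apply Lemma 4.2 with $\omega_{j,0}=C2^{j(\theta-\alpha)}$ and $\omega_{j,l}=2C\,2^{(j-l)/2+l\theta-j\alpha}$. Each of these numbers is at most $2C\,2^{j(\max\{\theta,1/2\}-\alpha)}$. ☐

**Example 4.4 (uncorrelated errors)** Suppose that $\mathsf E\|\mathsf d_n\|^2\le\sigma_n^2$, that $\mathsf E\langle\mathsf d_m\mid\mathsf d_n\rangle=0$ for $m\ne n$, and that

$$\sum_{n\in\mathbb N}\sigma_n^2\ln^2(n+2)<+\infty.\tag{4.5}$$

Then the Haar energies of $\mathsf d$ satisfy (1.4) almost surely.

*Proof.* Apply Lemma 4.2 with $\omega_{j,l}=s_j$, where $s_j^2=\sum_{n\in J_j}\sigma_n^2$. Indeed, (4.5) gives $\sum_j(j+1)^2s_j^2<+\infty$, and hence $\sum_js_j<+\infty$ by the Cauchy–Schwarz inequality. ☐

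## 5 Algorithm

We consider [3, Algorithm 6.1], with over-relaxation allowed.

**Algorithm 5.1** Take $\mathsf x_0\in\ell^2(\mathbb K)$. At iteration $n$, let $\lambda_n\in\,]0,2[$, $\gamma_n\in\,]0,+\infty[$, $\mathsf a_n=(\alpha_{n,k})_{k\in\mathbb K}\in\ell^2(\mathbb K)$, and $b_n\in\mathcal H$. Given $\mathsf x_n=(\xi_{n,k})_{k\in\mathbb K}$, set

$$(\forall k\in\mathbb K)\quad\begin{cases}\pi_{n,k}=\operatorname{prox}_{\gamma_n\phi_k}\big(\xi_{n,k}-\gamma_n\langle\nabla\Psi(F^*\mathsf x_n)+b_n\mid e_k\rangle\big)\\ \xi_{n+1,k}=\xi_{n,k}+\lambda_n(\pi_{n,k}+\alpha_{n,k}-\xi_{n,k}).\end{cases}\tag{5.1}$$

**Assumption 5.2**

(i) Problem 2.1 has at least one solution.

(ii) The parameters satisfy (3.3).

(iii) $\sum_n(\|\mathsf a_n\|^2+\gamma_n^2\|b_n\|^2)<+\infty$.

(iv) The sequence $(\lambda_n(\mathsf a_n-\gamma_nFb_n))_{n\in\mathbb N}$ is admissible in $\ell^2(\mathbb K)$.

**Theorem 5.3** *Under Assumption 5.2, every sequence $(\mathsf x_n)_{n\in\mathbb N}$ produced by Algorithm 5.1 converges weakly to a solution $\mathsf x$ of Problem 2.1. Moreover, $\nabla\Psi(F^*\mathsf x_n)\to\nabla\Psi(F^*\mathsf x)$ strongly and*

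$$\sum_{n\in\mathbb N}\gamma_n\big(f(\mathsf p_n)-\min f\big)<+\infty,$$

*where $f$ is the objective function in (2.2) and $\mathsf p_n=(\pi_{n,k})_{k\in\mathbb K}$.*

*Proof.* Set $\mathcal X=\ell^2(\mathbb K)$, $f_2=\Psi\circ F^*$, and $\mathsf b_n=Fb_n$, and let $f_1$ be as in Remark 2.2. Then $\nabla f_2=F\circ\nabla\Psi\circ F^*$ and, by that remark, (5.1) coincides with (3.4). Since $\|\mathsf b_n\|\le\sqrt\nu\|b_n\|$, Theorem 3.6 applies. The convergence of $(\nabla\Psi(F^*\mathsf x_n))_{n\in\mathbb N}$ follows from Theorem 3.6(iii) and the first inequality in (1.1). ☐

**Corollary 5.4** *Suppose that Assumption 5.2(i)–(ii) and (4.1) hold. Suppose also that each of $(\lambda_n\mathsf a_n)_{n\in\mathbb N}$ and $(\lambda_n\gamma_nb_n)_{n\in\mathbb N}$ is the sum of a summable sequence and a sequence whose Haar energies satisfy (1.4). Then the conclusions of Theorem 5.3 hold.*

*Proof.* Applying $F$ termwise multiplies norms and Haar energies by at most $\sqrt\nu$. Thus Proposition 4.1 and $\inf_n\lambda_n>0$ give Assumption 5.2(iii). They also give Assumption 5.2(iv), because the admissible sequences form a vector space containing the summable ones. ☐

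Our second main result shows that no bound on the Haar energies beyond (1.4) is sufficient.

**Theorem 5.5** *Fix $\beta\in\,]0,+\infty[$, a sequence $(\lambda_n)_{n\in\mathbb N}$ in $]0,1]$, and a sequence $(\gamma_n)_{n\in\mathbb N}$ in $]0,+\infty[$ such that (3.3) and (4.1) hold. Let $(\omega_{j,l})$ be an arbitrary profile. Then the following are equivalent.*

(i) *$(\omega_{j,l})$ satisfies (1.4).*

(ii) *For every solvable instance of Problem 2.1 with constant $\beta$ and every $\mathsf x_0$, Algorithm 5.1 converges weakly to a solution whenever the Haar energies of $(\lambda_n\mathsf a_n)_{n\in\mathbb N}$ and $(\lambda_n\gamma_nb_n)_{n\in\mathbb N}$ are bounded by $(\omega_{j,l})$.*

(iii) *The conclusion of (ii) holds almost surely whenever the errors are random and the root mean squares of these energies are bounded by $(\omega_{j,l})$.*

*If (i) fails, then there is a solvable instance with $\mathcal H=\ell^2(\mathbb N)$, and errors as in (ii), for which $\|\mathsf x_n\|\to+\infty$.*

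*Proof.* For (i)⇒(iii), use Lemma 4.2 and apply Corollary 5.4 to each realization. The implication (iii)⇒(ii) is clear. It remains to prove the last assertion, which gives (ii)⇒(i).

Let $\mathcal H=\ell^2(\mathbb N)$, and let the frame be its canonical basis $(\mathsf o_k)_{k\in\mathbb N}$, so that $F=\operatorname{Id}$. Let $\Psi=0$, and let each $\phi_k$ be the indicator function of $[0,+\infty[$. Then $0$ is a solution. Given a sequence $\mathsf d$ in $\mathcal H$ with entries $d_{n,k}$, take $\mathsf x_0=0$, $\mathsf a_n=0$, and $b_n=-\mathsf d_n/(\lambda_n\gamma_n)$. Then (5.1) reads

$$\xi_{n+1,k}=\max\big\{\xi_{n,k}+d_{n,k},\,(1-\lambda_n)\xi_{n,k}\big\}.$$

Since $\lambda_n\le1$, every $\xi_{n,k}$ is nonnegative, and therefore

$$(\forall k\in\mathbb N)(\forall N\in\mathbb N)(\forall m\in[0,N])\quad\xi_{N,k}\ge\sum_{n=m}^{N-1}d_{n,k}.\tag{5.2}$$

Now set $\mathsf d_0=0$ and, for $n\in J_j$,

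$$\mathsf d_n=2^{-j}\omega_{j,0}\,\mathsf o_0+2^{-j/2}\sum_{l=1}^j2^{-l}\omega_{j,l}\sum_{I\in\mathcal D_{j,l}}\chi_I(n)\sum_{k\in I}\mathsf o_k.\tag{5.3}$$

By orthogonality of the Haar functions, $\mathsf d(J_j)=\omega_{j,0}\mathsf o_0$ and $\widehat{\mathsf d}_I=2^{-j/2}\omega_{j,l}\sum_{k\in I}\mathsf o_k$ for $I\in\mathcal D_{j,l}$. Hence $\rho_{j,l}(\mathsf d)=\omega_{j,l}$ for all $0\le l\le j$.

Let $N\ge2^{j+1}$ and $k\in J_j$. For $1\le l\le j$, let $I$ be the element of $\mathcal D_{j,l}$ that contains $k$, and set $i=k-\min I$ and

$$t_l(k)=\sum_{n\ge k}\chi_I(n)=\min\{i,2^l-i\}.$$

The entry $d_{n,k}$ vanishes for $n\notin J_j$. Thus (5.2) with $m=k$ gives

$$\xi_{N,k}\ge2^{-j/2}\sum_{l=1}^j2^{-l}\omega_{j,l}\,t_l(k).$$

The mean of $t_l$ over $J_j$ is $2^{l-2}$. By the Cauchy–Schwarz inequality,

$$\sum_{k\in J_j}\xi_{N,k}^2\ge2^{-j}\Big(\sum_{k\in J_j}\xi_{N,k}\Big)^2\ge\frac1{16}\Big(\sum_{l=1}^j\omega_{j,l}\Big)^2.$$

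Using (5.2) also for $k=m=0$, we conclude that, for every $L\in\mathbb N$ and every $N\ge2^L$,

$$\|\mathsf x_N\|^2\ge\Big(\sum_{j<L}\omega_{j,0}\Big)^2+\frac1{16}\sum_{j<L}\Big(\sum_{l=1}^j\omega_{j,l}\Big)^2.$$

If (1.4) fails, the right-hand side tends to $+\infty$ with $L$. ☐

**Remark 5.6** Let us relate these results to earlier ones and indicate their scope.

(i) The hypotheses of [3, Theorem 6.4] imply those of Corollary 5.4, so that theorem is recovered. The improvement lies in the errors. Enlarged parameter ranges and vanishing step sizes are already found in [1, 7, 8].

(ii) In finite dimension, with $\lambda_n\equiv1$, $\mathsf a_n\equiv0$, and $\gamma_n\le1/\beta$, [1, Theorem 2] assumes the convergence of $\sum_n\gamma_n\mathsf b_n$, of $\sum_n\gamma_n^2\|\mathsf b_n\|^2$, and of $\sum_n\gamma_n\langle\mathsf b_n\mid\operatorname{prox}_{\gamma_nf_1}(\mathsf x_n-\gamma_n\nabla f_2(\mathsf x_n))\rangle$. In Theorem 3.6, the convergence of the corresponding series $\sum_n\langle\mathsf d_n\mid\mathsf x_n\rangle$ is proved rather than assumed.

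(iii) For conditionally unbiased gradient estimates, martingale arguments do not need the logarithm in (4.5); see [1, Theorems 4 and 6], where the domain is bounded and finite-dimensional. Those results are not contained in ours.

(iv) Theorem 5.5 concerns the whole class of errors bounded by a profile, on all instances. We do not claim that (1.4), or admissibility, is necessary for an individual error sequence or an individual problem.

## 6 Examples

We give an application to noisy measurements, followed by two examples that mark the limits of the theory.

### 6.1 Repeated acquisitions with long-range dependent noise

Let $T$ be a bounded linear operator from $\mathcal H$ to a separable real Hilbert space $\mathcal G$, let $z\in\mathcal G$, and set $\Psi=\|T\cdot-z\|^2/2$. Assume that Problem 2.1 has a solution. Suppose that only a noisy measurement $z+v_n$ is available at iteration $n$, so that $b_n=-T^*v_n$. The sole assumption on the noise is that, for some $C>0$ and $\eta\in\,]0,1[$,

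$$(\forall(m,n)\in\mathbb N^2)\quad|\mathsf E\langle v_m\mid v_n\rangle|\le C(1+|m-n|)^{-\eta}.$$

Take $\lambda_n\equiv1$, $\mathsf a_n\equiv0$, and $\gamma_n=\gamma_0(n+1)^{-\alpha}$, where $0<\gamma_0<2/\beta$ and $1-\eta/2<\alpha\le1$. For every interval $I\subset J_j$,

$$\mathsf E\Big\|\sum_{n\in I}\gamma_nb_n\Big\|^2\le C\|T\|^2\gamma_0^2\,2^{-2\alpha j}\sum_{m\in I}\sum_{n\in I}(1+|m-n|)^{-\eta}\le C'\,2^{-2\alpha j}|I|^{2-\eta},$$

where $C'$ does not depend on $j$ or $I$. This is (4.4) with $\theta=1-\eta/2$. By Corollary 5.4, the iterates converge weakly to a solution almost surely. No stationarity, mixing property, or uniqueness of the solution is required.

### 6.2 Orthogonal errors

Let the parameters be as in Theorem 5.5, and let $(\sigma_n)_{n\in\mathbb N}$ be nonnegative, nonincreasing, and such that (4.5) fails. We construct pairwise orthogonal deterministic errors with $\|\mathsf d_n\|=\sigma_n$ for which the algorithm diverges. Together with Example 4.4, this shows that (4.5) is the exact condition for orthogonal errors with nonincreasing norms. The construction uses the Hilbert matrix, as do the classical proofs of Menshov's theorem [9].

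Take the instance used in the proof of Theorem 5.5, with its coordinates relabeled by $\mathbb Z$, and set

$$\mathsf d_n=\sigma_n\mathsf h_n,\qquad\mathsf h_n=\Big(\frac1{\pi(n-k+1/2)}\Big)_{k\in\mathbb Z}.$$

Up to a factor of modulus 1, $\mathsf h_n$ is the sequence of Fourier coefficients of $t\mapsto e^{\mathrm i(n+1/2)t}$ on $[0,2\pi]$. Hence $(\mathsf h_n)_{n\in\mathbb N}$ is orthonormal. For $1\le k\le N/2$, (5.2) with $m=k$ gives $\xi_{N,k}\ge\sigma_{2k}\ln(k+1)/\pi$. Therefore

$$\|\mathsf x_N\|^2\ge\frac1{\pi^2}\sum_{1\le k\le N/2}\sigma_{2k}^2\ln^2(k+1)\to+\infty,$$

where the divergence follows from the monotonicity of $(\sigma_n)_{n\in\mathbb N}$. This happens even when $\sum_n\sigma_n^2<+\infty$, in which case $\sum_n\mathsf d_n$ converges strongly.

### 6.3 Monotone inclusions

The theorem of [3] derives from a result on monotone operators [4]. Theorem 3.6 cannot be obtained in this way, because it becomes false when $\partial f_1$ is replaced by a maximal monotone operator.

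Regard $\mathcal X=\ell^2(\mathbb N;\mathbb C)$ as a real Hilbert space, and let $(\mathsf o_j)_{j\in\mathbb N}$ be its canonical complex basis. Let $A$ multiply the $j$th coordinate by $\mathrm i2^{-j/2}$. This operator is bounded and skew, hence maximal monotone, and it vanishes at $0$. With $f_2=0$, $\beta=1$, $\mathsf b_n\equiv0$, and $\gamma_n\equiv\lambda_n\equiv1$, the analogue of (3.4) is

$$\mathsf x_{n+1}=(\operatorname{Id}+A)^{-1}\mathsf x_n+\mathsf a_n.$$

Set $c_j=(1+\mathrm i2^{-j/2})^{-1}$ and $u_j=c_j/|c_j|$. Take $\mathsf x_0=\mathsf a_0=0$ and $\mathsf a_n=2^{-7j/8}u_j^n\mathsf o_j$ for $n\in J_j$. Since $|1-u_j|\ge|\operatorname{Im}u_j|\ge2^{-(j+1)/2}$, every interval $I\subset J_j$ satisfies

$$\|\mathsf a(I)\|^2\le2^{-7j/4}\min\{|I|,3\cdot2^{j/2}\}^2\le3|I|\,2^{-5j/4}.$$

This is (4.4) with $\theta=1/2$ and $\alpha=5/8$. By Proposition 4.1, the errors are square-summable and admissible. However, the $j$th coordinate of $\mathsf x_{2^{j+1}}$ has modulus

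$$2^{-7j/8}\sum_{i=0}^{2^j-1}|c_j|^i\ge2^{j/8}(1+2^{-j})^{-2^{j-1}}\ge e^{-1/2}\,2^{j/8},$$

so the iterates are unbounded.
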